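# ONE NONLINEAR VARIABLE, BUT NOT TWO, CAN BE LEFT UNPENALIZED IN KIWIEL'S DESCENT ALGORITHM WITH SUBGRADIENT SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's descent algorithm minimizes, over a polytope, a linear function of many variables plus a convex function of $N$ further variables. It stores $N+2$ subgradients, and its quadratic penalty acts only on the $N$ nonlinear variables. We determine how many of these can also be left out of the penalty. If one is left out and ties are resolved lexicographically, the algorithm reaches accuracy $\varepsilon$ in $O(\varepsilon^{-3}\log^2(1/\varepsilon))$ iterations. The range of that variable and the slopes of the objective in it enter the bound only through logarithms. If two or more are left out, the algorithm can fail from an open set of starting points, with one linear variable, a smooth strongly convex nonlinear term and nondegenerate subproblems. For each $n$ there is such an example that also defeats keeping slack cuts for $n$ iterations.

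*AMS subject classification.* Primary: 65K05. Secondary: 90C25.

*Key words:* Nonsmooth optimization, bundle methods, cutting planes, subgradient selection, partial regularization.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } F(y,x)=\langle c,y\rangle+f(x)\quad\text{over } S=\{(y,x)\in\mathbb R^M\times\mathbb R^N: Ay+Bx\le b\},\tag{1.1}$$

where $S$ is nonempty and bounded and $f:\mathbb R^N\to\mathbb R$ is convex. An oracle supplies $f(x)$ and one subgradient $g_f(x)$.

Kiwiel [K2] solves (1.1) by replacing $f$ with the maximum of at most $N+2$ linearizations, or cuts, and adding a quadratic penalty on the step. The linear constraints stay in every subproblem, whereas cuts with zero multipliers are discarded. The distinctive feature of his method is that the penalty is singular: it ignores $y$.

This raises the question of how singular the penalty may be. *Can some of the nonlinear variables be left out of it too?* An unpenalized variable needs no weight, which is useful when its scale is unknown or differs greatly from that of the others.

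We show that the answer is exactly one. Write $x=(w,s)$, where the $q$ components of $s$ are not penalized.

* For $q=1$ and a lexicographic tie rule, the method converges on every problem (1.1), still with $N+2$ cuts. The known iteration bounds survive up to logarithmic factors, and they depend on the unpenalized variable only logarithmically (Theorem 3.5).
* For $q\ge2$ it can fail, although every subproblem has a unique solution and unique multipliers. Postponing the deletion of slack cuts by a prescribed number of iterations does not prevent this (Theorem 4.3).

Earlier results on deleting all inactive cuts rely on curvature in every variable on which the cuts depend. This applies to Topkis [T1], to the bundle methods of [K1], [K2], and to the limited memory method of Zhou, Gupta and Udell [ZGU1]. Without such curvature, deletions are usually restricted by safeguards tied to progress [EZ1], [F1], [LW1]. Partial proximal terms are studied in [BT1], but with the true objective in the subproblems.

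For fully penalized methods, [K3] and [DG1] give the bound $O(\varepsilon^{-3})$ for a fixed penalty weight, and [DG1], [LM1] give bounds of order $\varepsilon^{-2}$ for suitable weights. These bounds are polynomial in the range and the Lipschitz constant of each variable. Deleting by age is common in practice (see, e.g., [MSD1] for column generation). We know of no earlier nondegenerate example on which it fails.

Section 2 states the method. Section 3 treats $q=1$, Section 4 treats $q\ge2$, and Section 5 concludes.

We write $z=(y,x)$ and $F^*=\min_SF$, and let $X$ be the projection of $S$ on the $x$-space. The function

$$\varphi(x)=\min\{\langle c,y\rangle:(y,x)\in S\}$$

is convex and polyhedral on $X$. The Euclidean norm is $|\cdot|$.

## 2. The Method

Let $x=(w,s)\in\mathbb R^{N-q}\times\mathbb R^q$. We penalize a step $d$ by $\frac12|d_w|^2$. Any positive semidefinite quadratic penalty on $d_x$ with a $q$-dimensional kernel takes this form after a linear change of variables.

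Iteration $k$ has a current point $z^k=(y^k,w^k,s^k)\in S$ and cuts $f_j$, $j\in J^k$. Put $\Phi_k(x)=\varphi(x)+\frac12|w-w^k|^2$. For nonempty $J\subset J^k$ consider

$$P_k(J):\qquad\text{minimize }\Phi_k(x)+u\quad\text{subject to } x\in X,\quad f_j(x)\le u\ \ (j\in J).$$

In computations this is a quadratic program in $(y,x,u)$ that contains the constraints of (1.1).

All optimal pairs $(x,u)$ have the same $w$, by strict convexity. Hence exactly one feasible pair lexicographically minimizes the *key* $(\Phi_k(x)+u,\,s)$. We call it the *least solution*. A set $K\subset J^k$ is *sufficient* if $P_k(K)$ and $P_k(J^k)$ have the same least solution.

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $z^1\in S$ and $m\in(0,1)$. Let $f_0$ be the linearization of $f$ at $x^1$, and put $J^1=\{0\}$, $k=1$.

*Step 1 (Trial point).* Find the least solution $(\tilde x^k,u^k)$ of $P_k(J^k)$, and $\tilde y^k$ attaining $\varphi(\tilde x^k)$. Put $\tilde z^k=(\tilde y^k,\tilde x^k)$ and $v^k=\varphi(\tilde x^k)+u^k-F(z^k)$.

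*Step 2 (Stopping criterion).* Stop if $v^k=0$.

*Step 3 (Descent test).* If $F(\tilde z^k)\le F(z^k)+mv^k$, put $z^{k+1}=\tilde z^k$ (serious step). Otherwise put $z^{k+1}=z^k$ (null step).

*Step 4 (Selection).* Choose a sufficient set $K^k\subset J^k$. Put

$$f_k(x)=f(\tilde x^k)+\langle g_f(\tilde x^k),x-\tilde x^k\rangle,\qquad J^{k+1}=K^k\cup\{k\},$$

and return to Step 1 with $k+1$ in place of $k$.

One can always have $|K^k|\le N+1$, by the usual argument for lexicographic bases (cf. [MSW1]). The pairs in $X\times\mathbb R$ whose key is smaller than that of $(\tilde x^k,u^k)$ form a convex set. This set misses the intersection of the half-spaces $f_j(x)\le u$, $j\in J^k$, which is nonempty. By Helly's theorem in $\mathbb R^{N+1}$, it misses the intersection of at most $N+1$ of them.

The cuts with nonzero multipliers form a sufficient set whenever they determine $\tilde x^k$ uniquely. This is always so for $q=0$, and then we recover the method of [K2], apart from a shift in the numbering of cuts.

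We say that the selection has *memory $n$* if $K^k$ never contains a cut that was present and slack at each of the iterations $k-n+1,\dots,k$. The rule of [K2] has memory 1. Memory $n$ implies memory $n+1$.

## 3. Convergence

In this section $q=1$, and the sufficient sets are arbitrary. Let $R$ and $D$ be the diameters of the ranges of $w$ and $s$ on $X$. Let $L$ and $\Lambda$ satisfy

$$|g_w-g'_w|\le L,\qquad |g_s-g'_s|\le\Lambda$$

for all subgradients $g,g'$ supplied at points of $X$. Write $\tilde x^k=(\tilde w^k,s_k)$, let $W^k$ be the optimal value of $P_k(J^k)$, and put

$$G_k=F(z^k)-F^*,\qquad \Delta_k=F(z^k)-W^k,\qquad V_k=f(\tilde x^k)-u^k,$$

$$\Gamma=G_1+LR+\Lambda D,\qquad \psi(G)=\frac{G^2}{2(G+R^2)}\quad(G>0),\qquad\psi(0)=0.$$

The first lemma collects standard estimates (cf. [K2], [DG1]).

**Lemma 3.1.** (i) There is a convex combination $\bar f_k$ of the cuts $f_j$, $j\in K^k$, such that $\bar f_k(\tilde x^k)=u^k$ and

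$$\Phi_k(x)+\bar f_k(x)\ge W^k+\tfrac12|w-\tilde w^k|^2\quad\text{for all }x\in X.\tag{3.1}$$

(ii) We have $\psi(G_k)\le\Delta_k\le\min\{-v^k,\Gamma\}$. At a null step, $V_k>(1-m)\Delta_k$.

*Proof.* (i) The optimality conditions for $P_k(K^k)$ give a convex combination $\bar f_k$ of active cuts such that $\tilde x^k$ minimizes $\Phi_k+\bar f_k$ on $X$. Subtracting $\frac12|w-\tilde w^k|^2$ preserves both convexity and the directional derivatives at $\tilde x^k$. This gives (3.1).

(ii) Moving from $z^k$ a fraction $\theta$ of the way to a solution of (1.1) shows that $W^k\le F(z^k)-\theta G_k+\theta^2R^2/2$. Taking $\theta=G_k/(G_k+R^2)$, or $\theta=0$ if $G_k=0$, gives the lower bound.

Next, $\Delta_k=-v^k-\frac12|\tilde w^k-w^k|^2$. The subgradient inequality gives $f-f_j\le LR+\Lambda D$ on $X$, so $W^k\ge F^*-LR-\Lambda D$ and $\Delta_k\le\Gamma$. Finally, $V_k=F(\tilde z^k)-F(z^k)-v^k$, which exceeds $-(1-m)v^k$ at a null step. ∎

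In particular, the algorithm stops only at a solution.

**Lemma 3.2.** (i) If iteration $t$ is a null step, then

$$W^{t+1}\ge W^t+\tfrac12|\tilde w^{t+1}-\tilde w^t|^2,\qquad \bar f_t(\tilde x^{t+1})\le u^{t+1}=f_t(\tilde x^{t+1}).$$

(ii) If $t<\tau$ and iterations $t,\dots,\tau$ are null steps, then some $j\in K^\tau$ satisfies $t\le j<\tau$ and $f_j(\tilde x^t)>u^t$.

*Proof.* (i) Since $K^t\subset J^{t+1}$, we have $\bar f_t(\tilde x^{t+1})\le u^{t+1}$, and (3.1) gives the bound on $W^{t+1}$.

The pair $(\tilde x^{t+1},u^{t+1})$ is feasible for $P_t(K^t)$. It differs from $(\tilde x^t,u^t)$ because $V_t>0$, so its key is strictly larger. If $f_t$ were slack there, a short move toward $(\tilde x^t,u^t)$ would stay feasible for $P_{t+1}(J^{t+1})$ and lower the key. Hence $f_t$ is active.

(ii) Keys increase strictly along null steps, so $(\tilde x^t,u^t)$ is infeasible for $P_\tau(K^\tau)$. It satisfies all cuts in $J^t$, and $K^\tau\subset J^t\cup\{t,\dots,\tau-1\}$. ∎

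A single null step may leave $W^k$ unchanged, since the new cut can be satisfied by moving $s$. We therefore study blocks of null steps.

Let $I=\{k_0,\dots,k_0+\nu-1\}$ consist of null steps with $V_k\ge\delta>0$, and let $I^+=I\cup\{k_0+\nu\}$. Put

$$E=W^{k_0+\nu}-W^{k_0},\qquad \omega=\sqrt{2\nu E},\qquad \eta=E+L\omega.$$

By Lemma 3.2(i) and the Cauchy–Schwarz inequality, the points $\tilde w^i$, $i\in I^+$, lie within $\omega$ of each other. The function $\Phi_i$ is the same for all $i\in I^+$, so (3.1) yields

$$\bar f_t(\tilde x^i)\ge u^i-E\qquad(t\in I,\ i\in I^+).\tag{3.2}$$

For $t\in I$ define the affine function of one variable

$$\pi_t(s)=(f_t-\bar f_t)(\tilde w^t,s)=V_t+\sigma_t(s-s_t),\qquad|\sigma_t|\le\Lambda.$$

Its value at $s_i$ differs from $(f_t-\bar f_t)(\tilde x^i)$ by at most $L\omega$. Hence (3.2), the inequality $f_t\le f$ and Lemma 3.2(i) give

$$\pi_t(s_i)\le V_i+\eta\quad\text{for } i\in I,\tag{3.3}$$

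$$\pi_t(s_i)\le\eta\quad\text{for } i\in I^+\text{ with } t\in J^i,\tag{3.4}$$

$$\pi_t(s_{t+1})\ge-\eta.\tag{3.5}$$

If $\eta\le\delta/5$, then (3.4) with $i=t+1$ shows that

$$\sigma_t(s_t-s_{t+1})\ge\tfrac45V_t>0.\tag{3.6}$$

Thus each cut has a sign, that of $\sigma_t$, and pushes $s$ in the opposite direction. The main point of the analysis is that the latest cut of each sign cannot be discarded.

**Lemma 3.3.** Suppose $\eta\le\delta/5$. Let $t<t'$ belong to $I$, and suppose $\sigma_j\sigma_t<0$ for all $t<j<t'$. Then $t\in J^{t'}$.

*Proof.* Otherwise $t\in J^\tau\setminus K^\tau$ for some $\tau$ with $t<\tau<t'$. Lemma 3.2(ii) provides $j\in K^\tau$ with $t<j<\tau$ and $f_j(\tilde x^t)>u^t$. The rest of the argument is symmetric in the sign of $s$, so let $\sigma_t>0$.

By (3.6), $s_{t+1}\le s_j<s_\tau$. Since $\pi_t$ is increasing, (3.4) and (3.5) give

$$-\eta\le\pi_t(s_j)<\pi_t(s_\tau)\le\eta<\delta\le\pi_t(s_t).$$

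Therefore $s_\tau=(1-\theta)s_j+\theta s_t$ with $\theta\in(0,1)$ and $\theta/(1-\theta)\le2\eta/(\delta-\eta)\le\frac12$. In particular $\theta\le\frac13$.

Consider the affine function $h(s)=(f_j-\bar f_t)(\tilde w^j,s)$. The choice of $j$ gives $h(s_t)\ge-\eta$. Since $j\in J^\tau$, (3.2) gives $h(s_\tau)\le\eta$.

To estimate $h(s_j)$, note that for $i=t$ and $i=t+1$ we have $\bar f_t(\tilde x^i)\le u^i\le\bar f_j(\tilde x^i)+E$. Hence $(\bar f_j-\bar f_t)(\tilde w^j,s)\ge-\eta$ at $s=s_t$ and $s=s_{t+1}$, and so also at the intermediate point $s_j$. Thus

$$h(s_j)=V_j+(\bar f_j-\bar f_t)(\tilde x^j)\ge\delta-\eta.$$

It follows that $h(s_\tau)=(1-\theta)h(s_j)+\theta h(s_t)\ge\frac23\delta-\eta>\eta$, a contradiction. ∎

The cuts of one sign can now be treated as steps of Newton's method. The product of residual and slope used below is familiar from Radzik's analysis of that method [R1].

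**Lemma 3.4.** If $\nu\ge4+4\log_2(1+\Lambda D/\delta)$, then $E>0$ and

$$\frac1E\le\frac{10}\delta+\frac{200\,\nu L^2}{\delta^2}.\tag{3.7}$$

*Proof.* Suppose $\eta\le\delta/5$. Let $t<t'$ be successive indices of the same sign in $I$, and put $d=|s_t-s_{t'}|$. By Lemma 3.3 and (3.4), $\sigma_t(s_t-s_{t'})\ge\frac45V_t$. So $s_t-s_{t'}$ has the sign of $\sigma_t$, and $|\sigma_t|d\ge\frac45V_t$.

Applying (3.3) to $\pi_{t'}(s_t)$ gives $V_{t'}+|\sigma_{t'}|d\le\frac65V_t$. Hence $V_{t'}|\sigma_{t'}|d\le\frac9{25}V_t^2$, and

$$V_{t'}|\sigma_{t'}|\le\tfrac9{20}V_t|\sigma_t|.$$

On the other hand, (3.6) gives $\frac45\delta\le\frac45V_t\le|\sigma_t|D\le\Lambda D$, so that

$$\frac{4\delta^2}{5D}\le V_t|\sigma_t|\le\frac{5\Lambda^2D}4\qquad(t\in I).$$

Each sign therefore occurs at most $1+2\log_2(5\Lambda D/(4\delta))$ times, which contradicts the assumption on $\nu$.

Thus $E+L\sqrt{2\nu E}>\delta/5$. One of the two terms exceeds $\delta/10$, and (3.7) follows. ∎

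It remains to count iterations, which we do along the lines of [K3] and [DG1].

**Theorem 3.5.** Let $q=1$, $\varepsilon>0$ and

$$\ell=\log_2\Big(2+\frac{\Gamma}{(1-m)\psi(\varepsilon)}\Big).$$

For any choice of sufficient sets, the number of iterations of Algorithm 2.1 with $F(z^k)>F^*+\varepsilon$ is at most

$$\frac{C\ell^2}{m(1-m)^2}\left[\ell+\frac{R^2}\varepsilon+\frac{L^2}\varepsilon\Big(1+\frac{R^2}\varepsilon\Big)^2\right],\tag{3.8}$$

where $C$ is an absolute constant.

*Proof.* Put $\nu=\lceil4+4\ell\rceil\le9\ell$. Consider the null steps made at one current point whose gap is $G>\varepsilon$. Along them $\Delta_k$ is nonincreasing and lies in $[\psi(G),\Gamma]$. Group these steps according to $\Delta_k\in[\Delta,2\Delta)$, where $\Delta=2^p\psi(G)$ and $0\le p\le\ell$.

Lemma 3.4 applies, with $\delta=(1-m)\Delta$, to any $\nu$ consecutive steps of a group. Divide the group into such blocks and a remainder. The complete blocks other than the last one together reduce $\Delta_k$ by less than $\Delta$. So the group has at most

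$$\nu\left(2+\frac{10}{1-m}+\frac{200\,\nu L^2}{(1-m)^2\Delta}\right)$$

members. Summing over $p$, we see that the number of iterations at this current point, including the serious step, is at most

$$C'\ell^2(1-m)^{-2}\big(1+L^2/\psi(G)\big)\tag{3.9}$$

for an absolute constant $C'$.

A serious step reduces the gap by at least $m\psi(G)$. Hence at most $1+H/(m\psi(H))\le3(1+R^2/H)/m$ current points have a gap in $(H,2H]$. Multiply this number by (3.9) with $G=H$, use $1/\psi(H)=2(1+R^2/H)/H$, and sum over $H=2^p\varepsilon$, $0\le p\le\ell$. This gives (3.8). ∎

**Corollary 3.6.** Let $q=1$.

(i) Either Algorithm 2.1 stops at a solution of (1.1), or $F(z^k)\downarrow F^*$ and all accumulation points of $\{z^k\}$ are solutions.

(ii) If $R>0$ and the penalty is multiplied by $\varepsilon/R^2$, then, for fixed $m$, accuracy $\varepsilon$ is reached in

$$O\big(\ell^3+\ell^2L^2R^2/\varepsilon^2\big)\text{ iterations},\qquad \ell=\log_2\Big(2+\frac{4\Gamma}{(1-m)\varepsilon}\Big).$$

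*Proof.* Part (i) follows from the theorem and the continuity of $F$. For (ii), rescale $w$ to restore the unit weight. Then $R^2$ becomes $\varepsilon$, $L^2$ becomes $L^2R^2/\varepsilon$, and $\Gamma$ is unchanged. ∎

For comparison, if $s$ is penalized with relative weight $a$, the bounds of [DG1], [LM1] have the leading term $(L^2+\Lambda^2/a)(R^2+aD^2)/\varepsilon^2$. This is at least $(LR+\Lambda D)^2/\varepsilon^2$ for every $a>0$. In (ii), the product $\Lambda D$ occurs only inside $\ell$.

## 4. Nonconvergence

We first construct an example with $M=1$ and $N=q=2$, so that the subproblems are linear programs. The function $\varphi$ will be linear on three sectors of the plane. The trial points move inward along one boundary ray, cross a sector, and repeat this on the next ray. For each sector there is a cut that almost cancels $\varphi$ on it. Three such cuts together would send the trial point near the origin, but one of them is always discarded before the third arrives.

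We shall prescribe $f$ near finitely many points and extend it by a regularized maximum (cf. [D1]).

**Lemma 4.1.** Let $p$ range over a finite subset of $\mathbb R^2$. Let $h_p$ be affine functions with $h_p(p)>h_{p'}(p)$ for $p'\ne p$, and let $Q_p$ be positive definite quadratic forms. Then there is a strongly convex $f\in C^\infty(\mathbb R^2)$ that equals $h_p(x)+\frac12Q_p(x-p)$ near each $p$ and satisfies $f(0)\le1+\max_ph_p(0)$.

*Proof.* For $a\in(0,1)$ choose a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=\chi'(0)=0$ and $a\le\chi''\le1$, such that $\chi''=1$ on $[0,a]$ and $\chi''=a$ on $[2a,\infty)$. The functions

$$\hat h_p(x)=h_p(x)+\chi\big(Q_p(x-p)^{1/2}\big)$$

are smooth and strongly convex, and have the required form near $p$. Since $0\le\chi(t)\le2at+at^2/2$, they tend to $h_p$ locally uniformly as $a\to0$.

Let $f(x)$ be the expectation of $\max_p(\hat h_p(x)+\vartheta_p)$, where the $\vartheta_p$ are independent and have a smooth even density supported in $[-a,a]$. Then $f$ is smooth and strongly convex. For small $a$ it equals $\hat h_p$ near $p$ and satisfies the bound at the origin. ∎

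Fix $n\ge3$ and put

$$T=2^n,\qquad t_j=2^{n-j}\ \ (0\le j\le n),\qquad\theta=\frac1{2T},\qquad\rho=\frac2T,\qquad\zeta=\frac{16}T\Big(1-\frac1{T^2}\Big).$$

Let $r_0=(1,0)$, $r_1=(0,1)$, $r_2=(-1,-1)$ and $r_{i+3}=r_i$. Define coordinates by $x=\alpha_ir_i+\beta_ir_{i+1}$, and put $\varphi_i=\alpha_i+\beta_i$. Then

$$\varphi_i-\varphi_{i+1}=3\alpha_i,\qquad\varphi_i-\varphi_{i-1}=3\beta_i.$$

Our problem, with a small $\varepsilon_0>0$ to be chosen, is

$$\text{minimize } y+f(x)\quad\text{subject to}\quad\varphi_i(x)\le y\ \ (i=0,1,2),\qquad y\le T+\rho\varepsilon_0.\tag{4.1}$$

Its feasible set is a tetrahedron, and $\varphi=\max_i\varphi_i$.

To the points $p_{i,j}=t_jr_i$ we attach the affine functions

$$h_{i,j}=-\varphi_i+4t_j(\alpha_i+\beta_i/T)-2t_j^2\quad(j<n),\qquad h_{i,n}=-\varphi_{i+1}.$$

For $j<n$ and $1\le t\le T$, substitution gives

$$\begin{aligned}(\varphi+h_{i,j})(tr_i)&=2t_j(2t-t_j)=2t^2-2(t-t_j)^2,\\(\varphi+h_{i,j})(tr_{i+1})&=2t_j(2t/T-t_j)\le0,\\(\varphi+h_{i,j})(tr_{i-1})&<0.\end{aligned}\tag{4.2}$$

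Also, $\varphi+h_{i,n}$ equals $3t$ at $tr_i$ and vanishes on the other two rays. Hence at $p_{i,j}$ the function $h_{i,j}$ is strictly larger than all the others, and

$$(\varphi+h_{i,j})(p_{i,j})=2t_j^2\ge8\quad(j<n),\qquad(\varphi+h_{i,n})(p_{i,n})=3.\tag{4.3}$$

Since $0<\zeta<2$, Lemma 4.1 yields, for any $\gamma>0$, a smooth strongly convex $f$ with $f(0)\le1$ and

$$f=h_{i,j}+4(\alpha_i-t_j)^2+\zeta(\alpha_i-t_j)\beta_i+4\beta_i^2\quad\text{near }p_{i,j},\ j<n,\tag{4.4}$$

$$f=-\varphi_i+\tfrac\gamma2\big[(\alpha_i+1)^2+\theta(\beta_i+1)^2\big]\quad\text{near }p_{i-1,n}=r_{i-1}.\tag{4.5}$$

Put $E_i=-(\alpha_i+1)-\theta(\beta_i+1)$. By (4.5), for small $\varepsilon$ the cut at $(1+\varepsilon)r_{i-1}$ is

$$-\varphi_i+\gamma\varepsilon\big(E_i-\tfrac12(1+\theta)\varepsilon\big).\tag{4.6}$$

We have $(\rho E_i-E_{i-1})(tr_i)=(1-\rho)(1+\theta)-3t/(2T)$ and $\frac34<(1-\rho)(1+\theta)<1$. Therefore

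$$(\rho E_i-E_{i-1})(tr_i)\ \text{ is negative for } t=T\text{ and positive for }t\le T/2.\tag{4.7}$$

Below, the constants in $O(\cdot)$ depend only on $n$. For affine functions, $O(\cdot)$ and $\|\cdot\|$ refer to the largest absolute coefficient in the coordinates $(\alpha_i,\beta_i)$. The parameters are chosen in the following order. First take $\kappa>0$ small, depending on $n$. Then put $\gamma=\kappa^2$ and fix $f$. Finally take $\varepsilon_0\in(0,\kappa^2]$ so small that (4.4) and (4.5) hold at all the points $p_{i,j}+O(\varepsilon_0)$ that occur below.

Label iteration $k=(n+1)i+j+1$ by $(i,j)$, where $i\ge0$ and $0\le j\le n$, and denote its trial point by $x_{i,j}$. Call the cut generated there $C_{i,j}$ if $j<n$, and $U_{i+1}$ if $j=n$. Let $U_0$ be the initial cut, and write $U_i=-\varphi_i+e_i$.

A subproblem in $(y,x,u)$ is *nondegenerate* if its solution is unique and the active constraints have linearly independent gradients and positive multipliers. In that case every sufficient set contains all the active cuts, since the optimality conditions fail if one is removed.

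**Lemma 4.2.** Suppose the selection has memory $n$ and $\|e_0/(\gamma\varepsilon_0)-E_0\|\le\kappa$. Then Algorithm 2.1 applied to (4.1) never stops, and all its subproblems are nondegenerate. There are numbers $0<\varepsilon_{i+1}\le\varepsilon_i/2$ such that $x_{i,j}=p_{i,j}+O(\varepsilon_i)$ and the optimal value at $(i,j)$ is $O(\varepsilon_i)$. The active cuts are as follows.

| Iteration | Active cuts |
|---|---|
| $(0,0)$ | $U_0$ |
| $(i,j)$, $1\le j\le n$ | $U_i,\ C_{i,j-1}$ |
| $(i+1,0)$ | $U_i,\ C_{i,n-1},\ U_{i+1}$ |

*Proof.* At each iteration we exhibit a feasible point with exactly four active constraints, which are linearly independent and have positive multipliers. That point is then the unique solution. It will have $f(x)>u$, by (4.3). This excludes stopping, because $v^k=0$ would make $(y^k,x^k,f(x^k))$ another solution.

We prove the assertions by induction on $i$, together with

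$$\|e_i/(\gamma\varepsilon_i)-E_i\|\le\kappa,\qquad|x_{i,0}-(T+\rho\varepsilon_i)r_i|\le\kappa\varepsilon_i.\tag{4.8}$$

All constants are derived from (4.8) at $i$ and $i-1$, so they do not grow with $i$.

(i) *The first iteration.* Take $x=(T+\rho\varepsilon_0)r_0$, $y=T+\rho\varepsilon_0$ and $u=U_0(x)$. The active constraints are $U_0\le u$, $\varphi_0\le y$, $\varphi_{-1}\le y$ and the upper bound on $y$. They are independent. With multipliers $1$, $1+\lambda-\mu$, $\mu$, $\lambda$, stationarity reads

$$\nabla e_0+\lambda(1,1)+\mu(0,-3)=0.$$

Thus $\lambda=\gamma\varepsilon_0(1+O(\kappa))$ and $\mu=\gamma\varepsilon_0((1-\theta)/3+O(\kappa))$. All four multipliers are positive, and (4.8) holds for $i=0$.

Now assume the assertions up to iteration $(i,0)$. Write $\varepsilon=\varepsilon_i$ and $(\alpha,\beta)=(\alpha_i,\beta_i)$, and take gradients in these coordinates. As long as the table is valid, each cut is active in the first subproblem that contains it. So a subproblem contains the newest cut and the cuts active at the preceding iteration, and each of its other cuts was active during the preceding $n$ iterations.

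(ii) *The iterations $(i,j)$, $j=1,\dots,n$.* The cuts $U_i$ and $C=C_{i,j-1}$ are present. Any others are among $U_{i-1}$, the cuts $C_{i-1,l}$, and the cuts $C_{i,l}$ with $l\le j-2$.

Put $\xi_0=\rho\varepsilon$. We show successively that $x_{i,j}=(t_j+\xi_j)r_i$ with $\xi_j=O(\varepsilon)$. By (4.4) and (4.8),

$$C-U_i=8t_j(\alpha+\beta/T-t_j)+\xi_{j-1}\big[8(\alpha-2t_j)+\zeta\beta\big]+\mathcal E_j,\tag{4.9}$$

where the affine error $\mathcal E_j$ is $O(\kappa\varepsilon)$ for $j=1$ and $O(\kappa^2\varepsilon)$ for $j\ge2$. Let $x=(t_j+\xi_j)r_i$ be the zero of (4.9) on the line $\beta=0$. Then

$$\xi_1=\rho\varepsilon+O(\kappa\varepsilon),\qquad\xi_j=\xi_{j-1}+O(\kappa^2\varepsilon)\quad(j\ge2).\tag{4.10}$$

Take $y=\varphi_i(x)$ and $u=U_i(x)$, so that $y+u=e_i(x)=O(\varepsilon)$.

Give the active constraints $\varphi_i\le y$, $\varphi_{i-1}\le y$, $U_i\le u$, $C\le u$ the multipliers $1-\mu$, $\mu$, $1-\lambda$, $\lambda$. Stationarity becomes

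$$\nabla e_i+\lambda\nabla(C-U_i)+\mu(0,-3)=0.$$

Here $\nabla e_i=-\gamma\varepsilon[(1,\theta)+O(\kappa)]$ and $\nabla(C-U_i)=8t_j(1,2\theta)+O(\kappa)$. The system is nonsingular, which also shows that the four constraints are independent. Its solution is

$$\lambda=\gamma\varepsilon\Big(\frac1{8t_j}+O(\kappa)\Big),\qquad\mu=\gamma\varepsilon\Big(\frac\theta3+O(\kappa)\Big).$$

So all four multipliers are positive.

The other two constraints of (4.1) are slack. By (4.2), the functions $\varphi+h_{i-1,l}$ with $l<n$, and $\varphi+h_{i,l}$ with $l\le j-2$, are at most $-4$ at $p_{i,j}$. Hence the corresponding cuts are slack too. For $i\ge1$, relation (4.11) below at the preceding index, together with (4.8) and (4.7), gives

$$(U_i-U_{i-1})(x)=(e_i-e_{i-1})(x)=\gamma\varepsilon_{i-1}\big[(\rho E_i-E_{i-1})(t_jr_i)+O(\kappa)\big]>0.$$

Thus $U_{i-1}$ is slack, and $x_{i,j}=x$.

Define $\varepsilon_{i+1}=\xi_n$. By (4.10),

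$$\varepsilon_{i+1}=(\rho+O(\kappa))\varepsilon_i\in[\rho\varepsilon_i/2,\ \varepsilon_i/2].\tag{4.11}$$

The cut $U_{i+1}$ is generated at $(1+\varepsilon_{i+1})r_i$. Hence (4.6) gives the first part of (4.8) for $i+1$.

(iii) *The iteration $(i+1,0)$.* The cut $U_{i-1}$ and the cuts $C_{i-1,l}$ were not active during the last $n$ iterations, so they are absent. The cuts $U_i$, $U_{i+1}$ and $C=C_{i,n-1}$ are present. Any others are among the $C_{i,l}$ with $l\le n-2$.

Let $x$ solve $U_{i+1}=U_i=C$. Since $U_{i+1}-U_i=3\alpha+e_{i+1}-e_i$, these equations are an $O(\varepsilon)$ perturbation of $\alpha=0$, $\alpha+\beta/T=1$. So $x=Tr_{i+1}+O(\varepsilon)$, and (4.7) yields

$$3\alpha=\gamma\varepsilon\big[-(\rho E_{i+1}-E_i)(Tr_{i+1})+O(\kappa)\big]>0.$$

In particular $\alpha=O(\kappa^2\varepsilon)$. Now (4.9) with $j=n$ gives

$$8(\beta-T)/T+\xi_{n-1}(\zeta T-16)=O(\kappa^2\varepsilon).$$

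Since $\zeta T-16=-16/T^2$, it follows from (4.10) that

$$\beta=T+\rho\xi_{n-1}+O(\kappa^2\varepsilon)=T+\rho\varepsilon_{i+1}+O(\kappa^2\varepsilon).$$

In view of (4.11), $x$ satisfies the second part of (4.8) for $i+1$ when $\kappa$ is small.

Take $y=\varphi_i(x)$ and $u=U_i(x)$, so that again $y+u=e_i(x)$. Since $\alpha,\beta>0$ and $y=T+\rho\varepsilon_{i+1}+O(\kappa^2\varepsilon)<T+\rho\varepsilon_0$, the only active constraint of (4.1) is $\varphi_i\le y$. The cuts $C_{i,l}$ with $l\le n-2$ are slack by (4.2).

Give $\varphi_i\le y$ the multiplier 1, and give $U_i$, $C$, $U_{i+1}$ the multipliers $1-\lambda-\mu$, $\lambda$, $\mu$. Stationarity reads

$$\nabla e_i+\lambda\big[8(1,2\theta)+O(\kappa)\big]+\mu\big[(3,0)+O(\kappa)\big]=0.$$

This system is nonsingular, with $\lambda=\gamma\varepsilon(\frac1{16}+O(\kappa))$ and $\mu=\gamma\varepsilon(\frac16+O(\kappa))$. All multipliers are positive, so $x_{i+1,0}=x$. This completes the induction. ∎

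**Theorem 4.3.** Let $N\ge q\ge2$ and $n\ge1$. There are a problem (1.1), with $M=1$ and a strongly convex $f\in C^\infty(\mathbb R^N)$, and a nonempty open set of starting points with the following property. For every $m\in(0,1)$ and every selection with memory $n$, Algorithm 2.1 runs forever, all its subproblems are nondegenerate, and

$$F(z^k)\ge F^*+1\quad\text{for all }k.$$

*Proof.* We may assume $n\ge3$. Let first $N=q=2$, and take problem (4.1). By (4.6), the hypothesis of Lemma 4.2 holds strictly for $x^1=(1+\varepsilon_0)r_{-1}$. By continuity it holds for all nearby $x^1$, with any feasible $y^1$.

By (4.3) and Lemma 4.2, $F\ge2$ at these starting points and at all trial points. Every $z^k$ is one of these points, whereas $F^*\le f(0)\le1$.

In general, restrict each of the $N-2$ additional variables $x_l$ to $[0,1]$, and add $2x_l+x_l^2$ to $f$. Every cut has slope at least 2 in $x_l$, and the penalty has slope at least $-1$. Hence $x_l=0$ in the solution of every subproblem, with a positive multiplier, and the subproblems reduce to the planar ones. Nonzero starting values of the $x_l$ only increase $F(z^1)$ and lower the restricted initial cut by $\sum_l(x_l^1)^2$. So the hypothesis of Lemma 4.2 still holds on a nonempty open set. ∎

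Because the subproblems are nondegenerate, no tie rule plays any part in this theorem. In particular, it covers the rule of [K2], which keeps exactly the cuts with nonzero multipliers.

For $q=N$ the trial points are those of Kelley's method [Ke1] with deletion of cuts, and the optimal values of the subproblems are lower bounds on $F^*$. These bounds fail as well.

**Corollary 4.4.** On problem (4.1), under the assumptions of Lemma 4.2, the lower bounds converge to $0$, while $F^*>0$.

*Proof.* The bounds are $O(\varepsilon_i)$ by Lemma 4.2. Each $-\varphi_i$ is the tangent of $f$ at $r_{i-1}$, so $F(y,x)\ge\max_i\varphi_i(x)-\min_i\varphi_i(x)>0$ on $S$ for $x\ne0$. For $x=0$, strict convexity gives $F\ge f(0)>0$. Since $S$ is compact, $F^*>0$. ∎

## 5. Conclusions

With lexicographic selection of $N+2$ cuts, the algorithm of [K2] converges on all problems (1.1) if and only if its penalty omits at most one nonlinear variable. With one omitted variable, selection preserves the latest cut on each side for as long as progress is slow, and the iteration bound grows only by logarithmic factors. With two, the kinks contributed by a single linear variable let an essential cut stay slightly slack for any prescribed number of iterations.

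The negative result concerns rules that discard cuts by inactivity or age. It says nothing about rules that use other information, such as the size of the slack. We also do not know whether the factor $\ell^2$ in (3.8) can be reduced.
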